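# What can generative AI models learn from each other's outputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that train on each other's outputs may acquire knowledge held in each other's private data, and they may become alike. Vu, Reeves and Wenger (2025) observed both effects and analyzed them for least squares. We determine their extent for an arbitrary finite class of next-token models, when each provider seeks only to make its own model accurate. Homogenization always occurs, at a rate independent of the number of providers and of their data. Transfer has an exact limit. A large ecosystem whose members hold $n$ real examples each learns a class from polynomially many anonymous synthetic samples **if and only if** the class is learnable with statistical queries on $n$ examples at a time. For noisy parities, sixty providers can jointly hold enough data to identify the truth and still need exponentially many synthetic samples. For linear classes we obtain the sharp worst-case exchange rate between synthetic and real data, which is a cube root.

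## 1 Introduction

A deployed model writes to the web, and its competitors scrape what it writes. Information can therefore pass between providers who never exchange a real example. Vu, Reeves and Wenger (2025) formalized this process. In their framework, $K$ entities keep their private datasets and repeatedly retrain on an anonymous pool of everyone's outputs. Their analysis of linear regression and their language-model experiments show two effects: models acquire concepts missing from their own data, and models grow similar.

This leaves open how far either effect goes. If the private datasets together determine a concept, will the models learn it? Does their growing agreement indicate that they have? Linear regression cannot settle these questions, because averaging unbiased local estimates already aggregates information there. For a general concept, every local model may be nearly useless even though the pooled data are decisive.

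We answer both questions. The concepts that spread are those learnable in the statistical query model of Kearns (1998), in which a learner sees approximate expectations and no individual examples.

**Contributions.** We work with arbitrary finite model classes, and we

- Prove that models that compete on accuracy always homogenize, and that a learner with no real data catches up with them (Theorem 1).
- Prove that such models match every statistical query algorithm with polynomial overhead, without coordination or fresh real data (Theorem 2).
- Prove a barrier that holds for every number of entities, even with unlimited computation (Theorem 3).
- Deduce our main result, a characterization of the classes that an ecosystem can learn (Theorem 4).
- Determine the worst-case value of a synthetic corpus for linear classes (Theorem 5).

## 2 Related Work

**Model collapse and model interactions.** Recursive training can degrade a single model (Shumailov et al., 2024), and retaining real data can prevent this (Gerstgrasser et al., 2024; Dey and Donoho, 2024). Amin et al. (2026) and Racca et al. (2026) treat a single learner from the viewpoint of learning theory. For several models, Wu, Zhou and Su (2026) relate collapse to the pattern of who trains on whom. Wei, Zhang and Zhang (2026) give local stability conditions and diversity bounds at fixed points of networked likelihood training. These multi-model analyses prescribe the training rule and study its dynamics. We ask which classes can be learned.

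**Agreement and social learning.** Bayesians who exchange beliefs come to agree (Aumann, 1976; Aaronson, 2005), even when only an aggregate is public (McKelvey and Page, 1986). They need not pool their information (Geanakoplos and Polemarchakis, 1982). Sufficient conditions for aggregation include conditional independence (Mossel et al., 2011), substitutable signals (Frongillo et al., 2023), and a weak learning condition (Collina et al., 2025). The last work, like Kearns et al. (2025), replaces Bayesian rationality with learning guarantees, as we also do.

Closest in motivation are Deshpande, Mossel and Sohn (2022). They prove agreement and efficiency for agents who exchange posterior samples, and they interpret the agents as language models. Our agents release only anonymous responses to random prompts, and we obtain a necessary and sufficient condition for learning from polynomially many of them. The exponent $1/3$ in Theorem 5 was discovered by Vives (1993) in a Gaussian model of social learning. We establish it for arbitrary priors on linear classes, with finitely many agents who reuse their data.

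**Statistical queries.** Statistical queries characterize learning from few bits per example (Ben-David and Dichterman, 1998) and under local privacy (Kasiviswanathan et al., 2011). In those settings a central algorithm chooses what each data holder reports. Here nobody does.

We borrow three ideas from this literature. Feldman (2012) turns a distinguishing query into an improvement in squared loss. Feldman and Ghazi (2017) replace the multi-example queries of Blum et al. (2003) with single-example ones. The elimination argument in Appendix A.4 is of the kind used to characterize query complexity (Szörényi, 2009; Feldman, 2012).

## 3 How Providers Choose What to Deploy

A prescribed training rule cannot tell us what is learnable, since any failure might be the fault of the rule. Unrestricted rules are also unsatisfactory, since a few providers could spell out their datasets in their outputs. What discourages this is that the model writing to the web is the model serving customers.

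> **Premise:** providers choose models for their accuracy, and do not design outputs to teach their competitors.

It is not evident that such providers teach each other much. Once the public corpus is informative, an accurate model relies mostly on it, so its outputs say little about its private data.

## 4 Formalizing a Self-Interested Training Ecosystem

**Models and data.** Prompts come from a finite set $\mathcal X$ with a known distribution $\mu$ of full support. A response is one of $V\ge2$ tokens, which we identify with the standard basis vectors of $\mathbb R^V$. A *model* $f$ assigns a probability vector $f(x)$ to each prompt. We write $f(y\mid x)=f(x)\cdot y$, and $P_f$ for the law of an example $(x,y)$. Set
$$\langle u,v\rangle=\mathbb E_{x\sim\mu}[u(x)\cdot v(x)].$$
Any two models satisfy $\|f-g\|^2\le2$.

The truth $f_*$ is drawn from a prior $\pi$ on a finite class $\mathcal F$ of at least two models. Put $L=\log|\mathcal F|$ and $f_\pi=\mathbb E f_*$. Given $f_*$, the $K$ entities hold independent private datasets $D_k\sim P_{f_*}^n$, where $n\ge1$. Shared public real data can be absorbed into $\pi$ by conditioning.

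**Interactive training workflow.** We follow Section 4 of Vu et al. (2025), allowing entities to keep old scrapes. The corpus $C_0$ is empty. In generation $t=0,\dots,T-1$:

1. Entity $k$ deploys $f_{tk}=\Phi_{tk}(D_k,C_t)$, where $\Phi_{tk}$ is a deterministic training rule.
2. A batch of $m$ independent examples is drawn from the mixture $\bar f_t=\frac1K\sum_k f_{tk}$. It is appended, without attribution, to form $C_{t+1}$.

An *ecosystem* is a choice of training rules. It produces $M=mT$ synthetic samples. For an array of random models $u=(u_{tk})$, let
$$R(u)=\frac1{TK}\sum_{t,k}\mathbb E\|u_{tk}-f_*\|^2 .$$
The *risk* and *diversity* of the ecosystem are
$$R=R\big((f_{tk})\big),\qquad \mathrm{Div}=\frac1{TK}\sum_{t,k}\mathbb E\|f_{tk}-\bar f_t\|^2 .$$

**Self-interest.** The *optimal* ecosystem is defined recursively by
$$f_{tk}=\mathbb E[f_*\mid D_k,C_t].$$
Each entity then minimizes its own expected test loss, whether the loss is squared error or cross-entropy. Its error is nonincreasing in $t$, so an upper bound on $R$ also applies to the last generation.

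Most of our results need only one of two weaker properties. The optimal ecosystem has both, with $\gamma=0$.

- An ecosystem is **$\gamma$-competitive** if $R\le R(u)+\gamma$ whenever each $u_{tk}$ is a function of $(D_k,C_t)$. The alternative $u$ is evaluated on the corpus that the ecosystem actually produced.
- An ecosystem is **prudent** if no entity deploys a model that it expects to be worse than the untrained model $f_\pi$:
$$\mathbb E\big[\|f_{tk}-f_*\|^2\mid D_k,C_t\big]\le \mathbb E\big[\|f_\pi-f_*\|^2\mid D_k,C_t\big].$$

## 5 Theory

All proofs are in Appendix A.

**Notation.** An *$r$-wise statistical query* is a function $\phi$ from $r$ examples to $[0,1]$. When the truth is $f$, an answer is *valid at tolerance* $\tau\in(0,1]$ if it is within $\tau$ of the expectation $P_f^r\phi$. A query algorithm asks $q$ adaptive queries and outputs a model $o$. Its error $\mathrm{err}(f)$ is the supremum of $\|o-f\|^2$ over valid answers, averaged over the algorithm's coins. Throughout,
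$$\rho=\frac2T+\sqrt{\frac{8L}{M}} .$$

**Homogenization.** Our first result holds for private data of any kind, including overlapping datasets of different sizes.

> **Theorem 1.** There is a rule, depending only on $\mathcal F,m,T$, that computes a model $g_t$ from $C_t$ alone and satisfies
> $$R(g)+\mathrm{Div}\le R+\rho$$
> in every ecosystem. Consequently, every $\gamma$-competitive ecosystem has $\mathrm{Div}\le\rho+\gamma$.

The rule is one pass of online gradient training that treats the scrape as real data. A diverse mixture is more accurate than its average member, and a scraper inherits the accuracy of the mixture. Diversity can therefore persist only if the entities are losing to a learner with no real data. The order $\sqrt{L/M}$ is attained by some optimal ecosystems (Appendix A.5).

**Transfer.** The entities in the next theorem need not know the query algorithm with which they are compared.

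> **Theorem 2.** Consider any algorithm that asks $q$ queries of arity $r\le n$ at tolerance $\tau$. Put
> $$B=K\lfloor n/r\rfloor,\qquad J=qr+1,\qquad H=q\log(3/\tau)+4rL .$$
> For every prior, every $\gamma$-competitive ecosystem satisfies
> $$R\le \mathbb E\,\mathrm{err}(f_*)+\gamma+\frac{4\sqrt{rJ}}{\tau}\left(\sqrt{\frac{2H}{B}}+\sqrt{V(\rho+\gamma)}\right)^{1/2}.$$

The ecosystem thus comes within $\varepsilon$ of the algorithm once $B$, $T$ and $1/\gamma$ exceed a polynomial in $q,r,1/\tau,L,V,1/\varepsilon$. The synthetic budget does not grow with $K$. For ordinary queries ($r=1$), only the total number $Kn$ of real examples matters. In that case the proof permits any division of the pooled sample into equal parts, including a division by topic.

The proof compares the ecosystem with an explicit alternative: pretrain on the scrape, then take one gradient step on private data. If the ecosystem stalled above the error of the query algorithm, this alternative would beat it.

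Bayesian computation is not needed to achieve the bound. For a deterministic query algorithm, entities that simply run this alternative satisfy it for every fixed truth, with $\gamma=0$ and an extra term $2\rho+2H/B$.

**A barrier for any number of entities.** Call a model *$\nu$-soft* if it gives every token probability at least $\nu>0$. A class or an ecosystem is $\nu$-soft if all its models are. Define
$$\mathrm{var}(\pi)=\mathbb E\|f_*-f_\pi\|^2,\qquad \kappa(\pi)=\sup_{\|u\|\le1}\mathbb E\langle f_*-f_\pi,u\rangle^2 .$$
These are the trace and the top eigenvalue of the prior covariance. The first is also the risk of the untrained model.

> **Theorem 3.** Let $\mathcal F$ be $\nu$-soft, and put
> $$\delta=11\,M\,V^n\nu^{-1-n/2}\sqrt{\kappa(\pi)} .$$
> For every $K$ and every prudent $\nu$-soft ecosystem, with probability at least $1-\delta$ all deployed models lie within distance $\delta$ of $f_\pi$. Moreover,
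> $$R\ge\mathrm{var}(\pi)-3\delta .$$

This is not a bound on channel capacity, since the corpus may be long enough to encode every private dataset. The difficulty in the proof is that entities interpret the corpus using their private data, so small leaks might amplify one another. We control all possible interpretations with one quantity computed from the corpus.

**The characterization.** Consider a sequence of classes $\mathcal F_d$, prompt distributions $\mu_d$ and sample sizes $n=n(d)$, with $L$, $V$ and $n$ polynomially bounded in $d$. Below, "polynomial" means bounded by a polynomial in $d$ and $1/\varepsilon$. Each statement is required for all $d$ and all $\varepsilon\in(0,1)$. We count samples and queries, and do not restrict running time.

> **Theorem 4.** The following are equivalent.
>
> (a) Some algorithm has $\max_{f\in\mathcal F_d}\mathrm{err}(f)\le\varepsilon$ using polynomially many $n$-wise queries of inverse polynomial tolerance.
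>
> (b) There are polynomial $m,T,K_0$ such that, for every prior and every $K\ge K_0$, the optimal ecosystem has risk at most $\varepsilon$.
>
> (c) There are polynomial $m,T,K_0$ such that, for every prior and every $K\ge K_0$, some ecosystem has risk at most $\varepsilon$.
>
> If the classes are $\nu$-soft and $\nu^{-n}$ is polynomially bounded in $d$, these are also equivalent to each of the following.
>
> (d) There are polynomial $m,T$ such that, for every prior, some prudent $\nu$-soft ecosystem, with any number of entities, has risk at most $\varepsilon$.
>
> (e) Statement (a) holds with ordinary queries ($r=1$).

The equivalence of (b) and (c) says that self-interest costs only a polynomial in large ecosystems. A planner who writes every training rule, and may use outputs as a code, can learn no additional class with a synthetic budget independent of $K$. Statement (d) shows that, for soft classes and small private datasets, no choice of $K$ lets prudent entities go further.

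**The exchange rate.** For linear classes the cost of learning through outputs can be found up to constants. Let $m=1$, so that generation $t$ has seen $t$ synthetic samples. Write
$$R_t=\frac1K\sum_k\mathbb E\|f_{tk}-f_*\|^2,\qquad n_t=n\,(1+t/n)^{1/3}.$$

> **Theorem 5.** Suppose $\mathcal F$ lies in a linear space of dimension $p$. For every prior and all $K,n,t$, the optimal ecosystem satisfies
> $$R_t\le\frac{8p}{\min\{Kn,\;n_t\}} .$$
> Conversely, for all $p\ge2$, $n$ and $t$, there are such a class and a prior for which the optimal ecosystem has $R_t\ge\frac1{128}\min\{1,p/n_t\}$ for all sufficiently large $K$.

The pooled rate $p/(Kn)$ is therefore reached after $K^3n$ synthetic samples.

## 6 Worked Examples

In both examples the prompts lie in $\{0,1\}^d$, and the response is a Boolean function of the prompt, flipped with probability $1/4$.

**Concepts that spread.** Conjunctions are learnable with statistical queries under every prompt distribution (Kearns, 1998), and so are halfspaces (Blum et al., 1998). The label noise changes the required tolerance by a constant factor. Theorem 2 applies with $n=1$. Polynomially many entities, each holding *one* real example and optimizing only its own accuracy, learn these classes from polynomially many synthetic samples.

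**A concept that does not spread.** Let the prompts be uniform and the truth a uniformly random parity. After subtracting $(\frac12,\frac12)$, the $2^d$ models are orthogonal with squared norm $1/8$. Hence
$$\mathrm{var}(\pi)=(1-2^{-d})/8,\qquad \kappa(\pi)\le2^{-d}/8 .$$
Take $d$ divisible by $5$ and $n=d/5$. For every $K$, Theorem 3 shows that the optimal ecosystem has
$$R\ge\frac{1-2^{-d}}8-48\,M\,2^{-d/10}.$$

Yet $K=60$ entities hold $12d$ examples between them. Two distinct parities have Bhattacharyya coefficient $(2+\sqrt3)/4<2^{-1/10}$ per example. By a union bound, pooled maximum likelihood identifies the truth except with probability $2^{-d/5}$.

So with any polynomial budget these sixty models agree almost perfectly and learn almost nothing. Without prudence they could take turns biasing their outputs to transmit their datasets bit by bit, using polynomially many samples. The obstruction comes from their incentives.

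## 7 Discussion

**Limitations.** We assume that the truth lies in the class, that responses are single tokens, and that prompts do not depend on private data. Prompts copied from private datasets open a channel that Theorem 3 does not cover. So does a willingness to trade a little accuracy for signaling. We do not claim that a particular practical rule, such as least squares with fixed mixing weights, is competitive.

The polynomial in Theorem 2 is not optimized. For general $n$, the converse in Theorem 4 concerns budgets that work for all large $K$. We prove the converse for arbitrary $K$ only under the extra condition stated there. We report no experiments.

**Broader Impacts.** Agreement among deployed models is weak evidence that they are right, because it arises whether or not their information has been pooled. Theorem 1 also limits the value of proprietary data: on publicly served prompts, a scraper eventually matches the average provider.

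**Conclusions and Future Work.** Of the two effects found by Vu et al., homogenization is universal among competitive models, while transfer is governed by statistical query complexity. Two questions remain: the behavior of a few entities with large datasets on nonlinear classes, and the effect of long generated sequences.

# Appendix

## A Proofs for results in Section 5

We use two standard consequences of Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006).

**Exponential weights.** Let $\omega_1,\dots,\omega_M:\mathcal F\to[-1,1]$ be any sequence. Let $w_s$ be the probability vector with $w_s(f)\propto\exp\big(\sqrt{2L/M}\sum_{s'<s}\omega_{s'}(f)\big)$. Then every $f\in\mathcal F$ satisfies
$$\sum_{s}\Big(\omega_s(f)-\sum_{f'}w_s(f')\,\omega_s(f')\Big)\le\sqrt{2ML}.\tag{1}$$

**Maximal inequality.** Take at most $e^H$ functions with values in $[-1,1]$, and $B$ i.i.d. observations. The maximum over these functions of the population mean minus the sample mean has expectation at most $\sqrt{2H/B}$.

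### A.1 Proof of Theorem 1

Number the synthetic samples $(x_s,y_s)$, $s=1,\dots,M$, and let $t(s)$ be the generation that produced sample $s$. Run the exponentiated gradient method of Kivinen and Warmuth (1997), that is, exponential weights with
$$b_s=\sum_f w_s(f)\,f,\qquad \omega_s(f)=\big(y_s-b_s(x_s)\big)\cdot f(x_s)\in[-1,1].$$

Apply (1) with $f=f_*$. Given $f_*$, the private data and the earlier samples, the $s$-th summand has expectation
$$\langle \bar f_{t(s)}-b_s,\;f_*-b_s\rangle\ \ge\ \tfrac12\big(\|b_s-f_*\|^2-\|\bar f_{t(s)}-f_*\|^2\big).$$
Therefore
$$\frac1M\sum_s\mathbb E\|b_s-f_*\|^2\le\frac1T\sum_t\mathbb E\|\bar f_t-f_*\|^2+\sqrt{\frac{8L}M}.\tag{2}$$
The first term on the right equals $R-\mathrm{Div}$.

Let $g_0=b_1$, and let $g_{t+1}$ be the average of the $b_s$ with $t(s)=t$. Then $g_t$ is a function of $C_t$ and lies in the convex hull of $\mathcal F$. By convexity and $\|g_0-f_*\|^2\le2$, the risk $R(g)$ is at most $2/T$ plus the left side of (2). This proves the first claim. The second follows from $R\le R(g)+\gamma$. ∎

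### A.2 Proof of Theorem 2

Fix the coins of the algorithm so that $\mathbb E\,\mathrm{err}(f_*)$ does not increase. We may assume that it asks exactly $q$ queries and outputs a model on every sequence of answers.

**Step 1: directions of improvement.** Given a model $g$, run the algorithm and answer each query $\phi$ with $P_g^r\phi$ rounded to the nearest multiple of $\tau$. This produces queries $\phi_1,\dots,\phi_q$ and an output $o$. As $g$ varies, at most $(3/\tau)^q$ answer sequences occur.

Let $Z=(Z_1,\dots,Z_r)$ be a block of examples, with $Z_i=(x_i,y_i)$. We define $J$ functions $h_j:\mathcal X\to[0,1]^V$, which depend on $g$ and $Z$. For $j=(l,i)$ with $l\le q$ and $i\le r$, set
$$h_j(x)\cdot y=\mathbb E\,\phi_l\big(Z_1,\dots,Z_{i-1},(x,y),Z'_{i+1},\dots,Z'_r\big),$$
where the expectation is over independent $Z'_a\sim P_g$. The remaining function is $h_0=(\mathbf 1+o-g)/2$, to which we attach the position $i=1$.

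For $f\in\mathcal F$, put
$$c_j=\langle h_j,f-g\rangle,\qquad \hat c_j=h_j(x_i)\cdot y_i-\langle h_j,g\rangle .$$
Both lie in $[-1,1]$, and $\hat c_j$ can be computed without knowing $f$. If $Z\sim P_f^r$, then $\mathbb E[\hat c_j\mid Z_1,\dots,Z_{i-1}]=c_j$. Hence
$$\Lambda(g,f):=\sum_jP_f^r\big[c_j^2\big]=\sum_jP_f^r\big[\hat c_jc_j\big].$$

**Step 2: a poor model has large $\Lambda$.** We claim that
$$\|g-f\|^2\le\mathrm{err}(f)+\frac4\tau\sqrt{r\,\Lambda(g,f)}.\tag{3}$$
Replacing $P_g$ by $P_f$ one coordinate at a time gives
$$P_f^r\phi_l-P_g^r\phi_l=\sum_{i=1}^rP_f^r\big[c_{(l,i)}\big].$$
Suppose the left side exceeds $\tau/2$ in absolute value for some $l$. Then Cauchy–Schwarz gives $\sqrt{r\Lambda}\ge\tau/2$, so the right side of (3) is at least $2$.

Otherwise all the rounded answers are valid for $f$, so $\|o-f\|^2\le\mathrm{err}(f)$. Since $\langle\mathbf 1,f-g\rangle=0$,
$$\|g-f\|^2-\|o-f\|^2\le2\langle o-g,f-g\rangle=4c_0\le4\sqrt\Lambda .$$
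This proves (3).

**Step 3: reuse of private data.** Split each dataset into $\lfloor n/r\rfloor$ blocks, discarding any remainder. Condition on $f_*=f$. Let $\hat\Lambda(g,f)$ be the average of $\sum_j\hat c_jc_j$ over all $B$ blocks. With $\xi=\sqrt{2H/B}$, we claim that
$$\mathbb E\sup_{g\in\operatorname{conv}\mathcal F}\big(\Lambda(g,f)-\hat\Lambda(g,f)\big)\le J\xi.\tag{4}$$

Fix $j$ and an answer sequence, which fixes the queries and $o$. In each of $c_j$ and $\hat c_j$, the model $g$ occurs once explicitly and at most $\max\{r-1,1\}$ times through $h_j$. Treat these occurrences as separate variables, using different variables for the two factors.

The product $\hat c_jc_j$ then has at most $4r$ variables and is affine in each. It lies in $[-1,1]$ whenever all the variables are models. Its population mean minus its sample mean is also affine in each variable. The maximum of this difference over $\operatorname{conv}\mathcal F$ is therefore attained with every variable in $\mathcal F$.

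There are at most $(3/\tau)^q|\mathcal F|^{4r}=e^H$ choices of an answer sequence and such an assignment. The maximal inequality, summed over $j$, gives (4).

**Step 4: the alternative rule.** Apply Step 1 to the model $g_t$ of Theorem 1. Let $\Delta_{tk}$ be the average of $\sum_j\hat c_jh_j$ over the blocks of entity $k$. Then
$$\|\Delta_{tk}\|\le J\sqrt V,\qquad \frac1K\sum_k\langle\Delta_{tk},f_*-g_t\rangle=\hat\Lambda(g_t,f_*).$$
For $\lambda>0$, let $u_{tk}$ be the pointwise Euclidean projection of $g_t+\lambda\Delta_{tk}$ onto the probability simplex. This model is a function of $(D_k,C_t)$, and the projection cannot increase the distance to $f_*$.

Write $\bar\Lambda=\frac1T\sum_t\mathbb E\Lambda(g_t,f_*)$. Expanding the square and using (4),
$$R(u)\le R(g)-2\lambda(\bar\Lambda-J\xi)+\lambda^2J^2V.\tag{5}$$
On the other hand, Theorem 1 and competitiveness give
$$R(g)\le R+\rho\le R(u)+\rho+\gamma.\tag{6}$$
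Take $\lambda=\sqrt{\rho+\gamma}/(J\sqrt V)$. Together, (5) and (6) yield
$$\bar\Lambda\le J\big(\xi+\sqrt{V(\rho+\gamma)}\big).$$
By (3) and Jensen's inequality, $R(g)\le\mathbb E\,\mathrm{err}(f_*)+\frac4\tau\sqrt{r\bar\Lambda}$. The theorem follows from $R\le R(g)+\gamma$. ∎

Suppose instead that the entities deploy $u_{tk}$ itself, with $\gamma=0$ in the choice of $\lambda$. Then (6) holds because $R=R(u)$, so the bound on $R(g)$ still follows. Inequality (5) gives $R\le R(g)+2\rho+\xi^2$. This rule does not use the prior, so taking $\pi$ to be a point mass proves the remark after Theorem 2.

### A.3 Proof of Theorem 3

We may assume $\delta<1$. Put $\beta=2e\,\nu^{-n/2}\sqrt{\kappa(\pi)}$. Since $4e<11$,
$$2V^nM\beta/\nu\le\delta.\tag{7}$$
In particular, $M\beta/\nu\le1$ and $\beta\le\delta/8$. By softness, every dataset and corpus has positive probability, so prudence constrains the rules at all inputs.

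For an entity $j$, a *possible* dataset $z$ and a synthetic sample $s$, define
$$\epsilon_{sj}(z)=\frac{\big|\Phi_{t(s)j}(z,C_{t(s)})(x_s)-f_\pi(x_s)\big|}{K\nu},\qquad W_{tj}(z)=\prod_{s:\,t(s)<t}\big(1+\epsilon_{sj}(z)\big),$$
where $|\cdot|$ is the Euclidean norm. Let $Q$ be the law of $n$ examples with prompts from $\mu$ and uniform tokens. Then $P_f^n\le V^nQ$ for every $f$. Set
$$A_t=\sum_{j=1}^K\mathbb E_{z\sim Q}\big[W_{tj}(z)-1\big].$$
This is a nonnegative function of $C_t$ alone, and $A_0=0$.

**Step 1: while $A_t$ is small, no dataset justifies a large deviation.** We show that if $A_t\le V^{-n}$, then
$$\|\Phi_{tk}(z,C_t)-f_\pi\|\le\beta\quad\text{for every }k\text{ and every }z.\tag{8}$$

Given datasets $z_1,\dots,z_K$, the probability of $C_t$ is $\prod_s\mu(x_s)a_s$, where the product is over the samples in $C_t$ and
$$a_s=\frac1K\sum_j\Phi_{t(s)j}(z_j,C_{t(s)})(y_s\mid x_s).$$
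Fix $k$. Obtain $a'_s$ from $a_s$ by replacing each summand with $j\ne k$ by $f_\pi(y_s\mid x_s)$. Both numbers are at least $\nu$, and $|a_s-a'_s|\le\nu\sum_{j\ne k}\epsilon_{sj}(z_j)$. So both $a_s/a'_s$ and its reciprocal are at most $\prod_{j\ne k}(1+\epsilon_{sj}(z_j))$. Multiplying over $s$,
$$\prod_{j\ne k}W_{tj}(z_j)^{-1}\le\prod_s\frac{a_s}{a'_s}\le\prod_{j\ne k}W_{tj}(z_j).$$

Average over independent $z_j\sim P_f^n$ for $j\ne k$. For every $f$, the right side has mean at most
$$\prod_{j\ne k}\big(1+V^n\,\mathbb E_Q[W_{tj}-1]\big)\le\exp(V^nA_t)\le e.$$
By Jensen's inequality, the left side has mean at least $1/e$. The numbers $a'_s$ depend only on $z_k$ and $C_t$. Hence $\mathbb P(C_t\mid f_*=f,\,D_k=z)$ varies with $f$ by a factor of at most $e^2$.

The probability $P_f^n(z)$ varies with $f$ by a factor of at most $\nu^{-n}$. So the posterior of $f_*$ given $D_k=z$ and $C_t$ is at most $e^2\nu^{-n}\pi$. Its mean $\hat f$ therefore satisfies
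$$\langle\hat f-f_\pi,u\rangle^2\le e^2\nu^{-n}\kappa(\pi)\quad\text{for all }\|u\|\le1,$$
which means $\|\hat f-f_\pi\|\le\beta/2$.

By the bias–variance decomposition, prudence says that $\|\Phi_{tk}(z,C_t)-\hat f\|\le\|f_\pi-\hat f\|$. The triangle inequality gives (8).

**Step 2: $A_t$ stays small.** Let $\sigma$ be the first $t$ with $A_t>V^{-n}$. The prompts of generation $t$ are i.i.d. from $\mu$ and independent of $C_t$. On $\{\sigma>t\}$, inequality (8) therefore gives
$$\mathbb E[W_{t+1,j}(z)\mid C_t]\le W_{tj}(z)\Big(1+\frac\beta{K\nu}\Big)^m\quad\text{for all }j,z.$$
Since $K+A_t=\sum_j\mathbb E_QW_{tj}$, iterating for the stopped process yields
$$\mathbb EA_{T\wedge\sigma}\le K\big(e^{M\beta/(K\nu)}-1\big)\le 2M\beta/\nu .$$
Markov's inequality and (7) give $\mathbb P(\sigma\le T)\le\delta$.

Outside this event, (8) holds in every generation, which proves the first claim. It also gives $\|f_{tk}-f_*\|^2\ge\|f_\pi-f_*\|^2-2\sqrt2\,\beta$ there. The exceptional event costs at most $2\delta$, so
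$$R\ge\mathrm{var}(\pi)-2\sqrt2\,\beta-2\delta\ge\mathrm{var}(\pi)-3\delta.\qquad∎$$

### A.4 Proof of Theorem 4

Theorem 2 with $r=n$ and $\gamma=0$ gives (a)⇒(b). The implications (b)⇒(c) and (e)⇒(a) are immediate. For a soft class, the optimal ecosystem is prudent and soft, so (b)⇒(d). Two implications remain.

**(c)⇒(a).** Fix $\varepsilon$ and a prior. Let $m'=\lceil8L/\varepsilon^2\rceil$ and $M'=M+m'$. Take $K\ge\max\{K_0,M'^2/\varepsilon\}$ and an ecosystem of risk at most $\varepsilon$. Some generation $t$ has $\mathbb E\|\bar f_t-f_*\|^2\le\varepsilon$.

Consider the following experiment. Generate $C_t$, and then $m'$ further samples from $\bar f_t$. Run the learner of Appendix A.1 on these last $m'$ samples, and output its average iterate. Inequality (2), applied to this single batch, bounds the expected error by $2\varepsilon$.

Each of the at most $M'$ samples comes from a uniformly random entity. With probability at least $1-\varepsilon$, no entity is chosen twice. Giving the chosen entity a fresh dataset for every sample therefore changes the experiment by at most $\varepsilon$ in total variation. The expected error becomes at most $4\varepsilon$.

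In the modified experiment, consider a sample from generation $t'$ with prompt $x$. Given $f_*$ and the past, its token has law
$$\mathbb E_{D\sim P_{f_*}^n}\Big[\frac1K\sum_k\Phi_{t'k}(D,C_{t'})(x)\Big].$$
Each cumulative probability of this law is the expectation of an $n$-wise query. A query algorithm can thus simulate the sample. It draws $x\sim\mu$ and a uniform $U\in[0,1]$, and asks these queries at tolerance $\tau=\varepsilon/(2VM')$. It selects the first token whose reported cumulative probability exceeds $U$, or the last token if there is none.

For all valid answers, the simulation agrees with the exact run unless some $U$ falls within $\tau$ of a cumulative probability of that run. This has probability at most $2\tau VM'=\varepsilon$. We obtain an algorithm with at most $VM'$ queries and $\mathbb E\,\mathrm{err}(f_*)\le6\varepsilon$.

This budget does not depend on the prior. The vectors $(\mathrm{err}(f))_{f\in\mathcal F}$ of randomized algorithms with this budget form a convex set. If the set contained no vector with all entries below $7\varepsilon$, a separating hyperplane would give a prior under which every such algorithm has average error at least $7\varepsilon$. This contradicts the preceding paragraph. Rescaling $\varepsilon$ gives (a).

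**(d)⇒(e).** By (d) and Theorem 3, every prior with $\mathrm{var}(\pi)\ge2\varepsilon$ has $3\delta\ge\varepsilon$. Equivalently,
$$\kappa(\pi)\ge1/S,\qquad S=\big(33MV^n\nu^{-1-n/2}/\varepsilon\big)^2 .$$
Since $V\le1/\nu$, the number $S$ is polynomial.

We give an algorithm with tolerance $\tau=1/(4S)\le\varepsilon$. It maintains a set $\mathcal G$, initially $\mathcal F$. In each round, let $\pi$ be uniform on $\mathcal G$ and let $g=f_\pi$.

*Case 1: $\mathrm{var}(\pi)<2\varepsilon$.* Record $g$, and remove all $f$ with $\|f-g\|^2\le4\varepsilon$. By Markov's inequality this removes at least half of $\mathcal G$.

*Case 2: $\mathrm{var}(\pi)\ge2\varepsilon$.* For independent $f,f'\sim\pi$, the quantity $\mathbb E\langle f-g,f'-g\rangle^2$ is the sum of the squared eigenvalues of the covariance. It is thus at least $S^{-2}$. So for some $f'\in\mathcal G$, the query
$$\phi(x,y)=\tfrac12\big(1+f'(y\mid x)-g(y\mid x)\big)$$
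satisfies $\operatorname{Var}_{f\sim\pi}(P_f\phi)\ge1/(4S^2)$.

Ask this query, and let $a$ be the answer clipped to $[0,1]$. Remove all $f$ with $|P_f\phi-a|>\tau$. This never removes the truth. Because $\mathbb E_\pi(P_f\phi-a)^2\ge1/(4S^2)$, the fraction removed is at least $1/(4S^2)-\tau^2\ge1/(8S^2)$.

After at most $8S^2L+1$ rounds, $\mathcal G$ is empty. The truth was removed in Case 1, so some recorded model has error at most $4\varepsilon$.

For each recorded $g$, the query $\phi(x,y)=g(y\mid x)$ estimates
$$\|g-f_*\|^2-\|f_*\|^2=\|g\|^2-2P_{f_*}\phi$$
to within $2\varepsilon$. The model with the smallest estimate has error at most $8\varepsilon$. Rescaling $\varepsilon$ gives (e). ∎

### A.5 Proof of Theorem 5

**Upper bound.** Let $\chi_1,\dots,\chi_p$ be an orthonormal basis of the space, and put
$$\psi(x,y)=\sum_i(\chi_i(x)\cdot y)\,\chi_i .$$
For every model $f$ in the space, $P_f\psi=f$ and $P_f\|\psi\|^2\le p$. Let $\psi_k$ be the average of $\psi$ over $D_k$, and let $\bar\psi=\frac1K\sum_k\psi_k$. Their mean squared errors are at most $p/n$ and $p/(Kn)$.

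Define
$$\hat g_t=\mathbb E[f_*\mid C_t],\qquad e_t=\mathbb E\|f_*-\hat g_t\|^2,\qquad a_t=\frac1K\sum_k\mathbb E\|f_{tk}-\hat g_t\|^2 .$$
Conditioning on $(D_k,C_t)$ and applying Cauchy–Schwarz,
$$\begin{aligned}e_t&=\mathbb E\langle f_*-\hat g_t,f_*-\bar\psi\rangle+\frac1K\sum_k\mathbb E\langle f_{tk}-\hat g_t,\psi_k-\hat g_t\rangle\\&\le\sqrt{e_t\,p/(Kn)}+\sqrt{a_t}\,\big(\sqrt{p/n}+\sqrt{e_t}\big).\end{aligned}\tag{9}$$

Let $Z$ be the next synthetic sample. Given the truth, the private data and $C_t$, the mean of $\psi(Z)$ is $\bar f_t$. Therefore
$$\mathbb E\langle\psi(Z),\hat g_{t+1}-\hat g_t\rangle=\mathbb E\langle\psi(Z),f_*-\hat g_t\rangle=\mathbb E\langle\bar f_t-\hat g_t,f_*-\hat g_t\rangle=a_t .$$
It follows that
$$e_t-e_{t+1}=\mathbb E\|\hat g_{t+1}-\hat g_t\|^2\ge a_t^2/p .$$

If $e_t$ vanishes then so does $R_t$, so assume these errors are positive and set $N_t=p/e_t$. The last display gives $N_{t+1}-N_t\ge(a_t/e_t)^2$.

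While $N_t\le Kn/4$, the first term in (9) is at most $e_t/2$. In that case $a_t/e_t\ge n/\big(8(N_t+n)\big)$, and so
$$(N_{t+1}+n)^3-(N_t+n)^3\ge3n^2/64 .$$
Since $N_t$ is nondecreasing, either $N_t>Kn/4$ or $(N_t+n)^3\ge n^3+3n^2t/64$. In both cases $N_t+n\ge\frac14\min\{Kn,n_t\}$. Finally, optimality gives
$$R_t\le\min\{e_t,\,p/n\}\le\frac{2p}{N_t+n}\le\frac{8p}{\min\{Kn,n_t\}}.$$

**Lower bound.** Take $I=p-1$ equally likely prompts and two tokens. For $\theta$ uniform on $\{\pm1\}^I$ and $0<\alpha\le1/4$, let
$$f_\theta(i)=\big(\tfrac12+\alpha\theta_i,\ \tfrac12-\alpha\theta_i\big).$$
These models lie in a space of dimension $p$.

We first let $K\to\infty$. By symmetry, all entities use the same rule in a given generation, and this rule has finitely many inputs. Suppose the rules of the generations $s<t'$ converge to limits $\Phi_s$. By the law of large numbers and bounded convergence, the probability of a fixed corpus $C_{t'}$ given $(\theta,D_1,D_2)$ converges to
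$$\prod_{s<t'}\frac1I\;\mathbb E_{D\sim P_{f_\theta}^n}\big[\Phi_s(D,C_s)(y_s\mid x_s)\big]>0,$$
where $(x_s,y_s)$ now denotes the sample of generation $s$. By Bayes' rule, the rule of generation $t'$ converges too.

By induction, the law of $(\theta,D_1,D_2,C_t)$ has a limit in which $D_1$, $D_2$ and $C_t$ are independent given $\theta$. The deployed models are posterior means in this limit. The risks converge, and so does the diversity, since its term for generation $t$ is $\frac{K-1}{2K}\mathbb E\|f_{t1}-f_{t2}\|^2$.

In the limit, the posterior factorizes over coordinates, and
$$\mathbb E[\theta_i\mid D,C_s]=\tanh\big(\ell_{si}+\zeta_i(D)\big).$$
Here $\ell_{si}$ depends only on $C_s$, and $\zeta_i(D)$ is $\operatorname{artanh}(2\alpha)$ times the signed count of tokens at prompt $i$ in $D$. This follows by induction on $s$. Indeed, the formula shows that the law of the next token at prompt $i$ depends on $\theta$ only through $\theta_i$, which preserves the factorization.

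Now flip $\theta_i$ and keep the other coordinates fixed. We use $4\alpha\operatorname{artanh}(2\alpha)\le9\alpha^2$. The two laws of $\zeta_i$ can be coupled monotonically, and their means differ by at most $9\alpha^2n/I$.

Since $\tanh$ is $1$-Lipschitz, the two conditional token probabilities at prompt $i$ differ by at most $9\alpha^3n/I$. They lie in $[\frac14,\frac34]$, so their Kullback–Leibler divergence is at most $\frac{16}3(9\alpha^3n/I)^2$. By the chain rule, the two laws of $(D_1,C_t)$ have divergence at most
$$\frac{9\alpha^2n}{I}+\frac{432\,t\,\alpha^6n^2}{I^3},\tag{10}$$
where the first term comes from $D_1$ and the second from $C_t$.

Choose $\alpha^2=\frac1{16}\min\{1,I/n_t\}$. Then (10) is less than $1$. By Pinsker's inequality, every guess of $\theta_i$ errs with probability at least $(1-2^{-1/2})/2>1/8$. The limiting risk therefore exceeds
$$\frac{2\alpha^2}8\ge\frac1{128}\min\{1,p/n_t\}.$$
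The same bound holds for all sufficiently large $K$. ∎

**Sharpness of Theorem 1.** In the same example, take $\alpha=1/4$, $n\le I/2$ and $M=T=\lfloor I^3/n^2\rfloor$. The second term of (10) is at most $0.11$ for all $t\le T$.

The quantity $\mathbb E|\tanh\ell_{ti}|$ is the total variation distance between the laws of $C_t$ given $\theta_i=\pm1$. By Pinsker's inequality it is at most $1/4$. Thus $|\tanh\ell_{ti}|\le1/2$ with probability at least $1/2$.

A dataset contains prompt $i$ zero times with probability at least $1/2$, and exactly once with probability at least $n/(2I)$. When $|\tanh\ell_{ti}|\le1/2$, the predictions in these two cases differ by at least an absolute constant. Since $L=I\log2$, the limiting diversity is at least $c\,n/I\ge c'\sqrt{L/M}$ for absolute constants $c,c'>0$. ∎
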